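# Nearly linear convergence of stochastic gradient projection with nonsmooth functional constraints, and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** Variance reduction makes stochastic gradient methods linearly convergent on smooth strongly convex finite sums. When nonsmooth functional constraints are sampled one at a time, the known bounds for such methods become polynomial in $1/\epsilon$. We determine how much of the linear rate can be recovered. After adding one extrapolation term to stochastic gradient projection, we reach accuracy $\epsilon$ with $\tilde O(N\log(1/\epsilon))$ component gradients and $\tilde O(\log^2(1/\epsilon))$ sampled constraints, where $\tilde O$ hides only powers of $\log\log(1/\epsilon)$. The method stores a fixed number of vectors, and its bounds depend on condition numbers rather than on the dimension. The geometric condition we need holds for piecewise smooth constraints, without strict complementarity or linear independence, and for semialgebraic constraints with a generic objective. We also prove that every randomized method needs $\Omega(\log^2(1/\epsilon))$ constraint queries on this class.

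## I. Introduction

We consider the problem

$$\min_{x\in\mathcal Y\subseteq\mathbb R^n}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad h_j(x)\le0,\ \ j=1:m,\tag{1}$$

where $f$ is smooth and strongly convex, $\mathcal Y$ is a simple closed convex set, and the $h_j$ are convex and possibly nonsmooth. For large $m$, a standard approach alternates a gradient step with a Polyak step on one random constraint [2], [3], [4].

Singh and Necoara [1] combined this approach with the gradient estimators of [5], obtaining the algorithm U-SGP. Without functional constraints, the variance reduced estimators in [5] give linear convergence. With them, the proof in [1] carries a term of order $\|\nabla f(x^*)\|^2/k$ in the squared distance, whatever the estimator. The hinge-proximal methods of [6] also have complexity polynomial in $1/\epsilon$, and the linear rate in [7] holds down to a prescribed tolerance. With exact projections and one stored dual vector per constraint, [8] obtains $O(1/k^2)$, and a linear rate for linear equations.

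The slowdown of U-SGP is real. Take $f(u,y)=y+(u^2+y^2)/2$, $h_1=-y$ and $h_2\equiv-1$. Run U-SGP from $(1,0)$ with exact gradients, $\beta=1$ and any stepsizes $\alpha_k\le1/2$. Then $u_k=\prod_{i<k}(1-\alpha_i)$ and $\mathbb E|y_{k+1}|\ge\alpha_k/2$, so $\sum_k\mathbb E\|x_k-x^*\|=\infty$. Progress along the boundary needs long steps, while accuracy across it needs short ones.

Other deterministic methods do beat polynomial rates on nonsmooth problems. Cutting-plane methods converge linearly, but their rate deteriorates with $n$ and they store matrices [9]. Bundle-level methods for piecewise smooth problems [10], [11] keep collections of cuts. The closest result is that of Davis and Jiang [12]. Their method needs $O(\log^3(1/\epsilon))$ oracle calls near a minimizer with a nondegenerate active manifold. It is parameter-free and allows nonconvexity. Applied to an exact penalty for (1), however, each of its calls evaluates all $f_i$ and all $h_j$.

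*Contributions:*

1. We modify U-SGP so that it reaches accuracy $\epsilon$ with $\tilde O(N\log(1/\epsilon))$ component gradients and $\tilde O(\log^2(1/\epsilon))$ sampled constraints, using $O(n)$ memory (Theorem 4.4).
2. We verify the required geometric condition for piecewise smooth constraints, including degenerate ones, and for generic semialgebraic problems (Section III). The latter include second-order cone and semidefinite constraints.
3. We prove a lower bound $\Omega(\log^2(1/\epsilon))$ for all randomized methods, already for one constraint and a known objective (Theorem 5.1). For $m=1$ the two bounds match up to constants.

To our knowledge, both the $\log^2$ upper bound and the lower bound are new. Extrapolation along a valley goes back to the ravine method [13], and geometrically decaying stepsizes are classical for sharp problems [14]. Our splitting of the space is in the spirit of the $\mathcal{UV}$-decomposition [15].

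*Content:* Section II states the assumptions and the algorithm. Section III verifies the geometric condition. Sections IV and V prove the upper and lower bounds.

## II. Preliminaries

Let $\mathcal X\ne\emptyset$ be the feasible set, $x^*$ the solution and $g=\nabla f(x^*)$. We write $\Pi$ for Euclidean projection and $(t)_+=\max\{t,0\}$. **In Sections II–IV we translate coordinates so that $x^*=0$.** The algorithm is invariant under translations.

The *critical cone* is $\mathcal K=\operatorname{cl}(\mathbb R_+\mathcal X)\cap g^\perp$. Let $P$ be the orthogonal projector onto $U=\operatorname{span}\mathcal K$, and let $Q=I-P$.

A pair $(v,e)$ with $\|e\|=1$ is a *cut* if either

- $h_j(v)>0$ and $e=a/\|a\|$ for some $j$ and $a\in\partial h_j(v)$, or
- $v\in\mathcal Y$ and $e$ is an outer normal to $\mathcal Y$ at $v$.

Every cut satisfies $\langle e,v\rangle\ge0$.

### A. Assumptions

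The first three assumptions are implied by those of [1], with $\mu>0$.

**Assumption 2.1:** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.

**Assumption 2.2:** All subgradients of the $h_j$ have norm at most $B_h$.

**Assumption 2.3:** For $j$ uniform on $\{1,\dots,m\}$ and all $x\in\mathcal Y$, we have $\operatorname{dist}^2(x,\mathcal X)\le c\,\mathbb E_j[(h_j(x))_+^2]$.

Put $\kappa=\max\{1,cB_h^2\}$. The last assumption describes the geometry at the solution.

**Assumption 2.4 (valley condition):** There are $\varrho,M>0$ and $w\in U$ such that

$$\varrho\operatorname{dist}(y,\mathcal K)\le\langle g,y\rangle\quad\forall y\in\mathcal X,\tag{2}$$

$$\operatorname{dist}(u,\mathcal X)\le M\|u\|^2\quad\forall u\in\mathcal K,\tag{3}$$

and every cut $(v,e)$ satisfies

$$\|Pe\|\le\delta,\qquad\langle Pe,v\rangle\ge-\delta\|Qv\|,\qquad\text{where }\delta=M\|v\|-\langle e,w\rangle.\tag{4}$$

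By (2) and (3), $\mathcal K$ is the floor of a steep valley and is feasible to second order. For $w=0$, (4) is a one-point version of the Verdier, or strong (a), condition of [16], [17]. The vector $w$ accommodates active constraints with zero multiplier.

Conditions (3) and (4) need only be checked near $0$. Indeed, (3) is automatic for $\|u\|\ge1/M$, and (4) is automatic for $\|v\|\ge(1+\|w\|)/M$, since then $\delta\ge1$.

We fix $G\ge\max\{\|g\|,\varrho\}$ and $W\ge\max\{1,\|w\|\}$.

### B. Extrapolated stochastic gradient projection algorithm

The feasibility step is that of [1] with $\beta=1$ and the convention $0/0=0$:

$$\mathcal F_j(v)=\Pi_{\mathcal Y}\Big(v-\frac{(h_j(v))_+}{\|a\|^2}\,a\Big),\qquad a\in\partial h_j(v).$$

It consists of two projections onto convex sets containing $\mathcal X$. Hence it does not increase the distance to any point of $\mathcal X$, and

$$\mathcal F_j(v)=v-t_1e_1-t_2e_2,\qquad0\le t_1,t_2\le\operatorname{dist}(v,\mathcal X).\tag{5}$$

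Here $(v,e_1)$ is a cut if $t_1>0$, and $(\mathcal F_j(v),e_2)$ is a cut if $t_2>0$.

**Algorithm 1 (E-SGP).** Choose $x_0\in\mathcal Y$ and $\theta,\gamma,\Delta_0>0$. At stage $k=0,1,\dots$:

1. Set $\Delta_k=(1-\gamma)^k\Delta_0$ and $\tau_k=4\theta\Delta_k/\varrho$.
2. Compute an estimate $\nu_k$ of $\nabla f(x_k)$. Set $z\leftarrow x_k$ and $\alpha\leftarrow0$.
3. Until $\|z-x_k\|\ge\Delta_k$ or $\alpha\ge1/\mu$, sample a fresh index $j$ and update
$$z\leftarrow\mathcal F_j\big(z-\tau_k\nu_k+\theta(z-x_k)\big),\qquad\alpha\leftarrow(1+\theta)\alpha+\tau_k.$$
4. Set $x_{k+1}=z$.

The new term $\theta(z-x_k)$ repels $z$ from $x_k$. It is too weak to push $z$ up the sides of the valley. Along the floor it compounds, and $O(\log(1/\tau_k))$ short steps act as one step of constant length. The algorithm does not use $\mathcal K$, $P$ or $w$.

For a confidence parameter $p\ge1$, we take

$$\begin{gathered}\Lambda=70\kappa p,\qquad\theta=\frac{\varrho^2}{256\Lambda G^2},\qquad\chi=\frac{10WL+12\Lambda GM}{\mu},\\ \gamma=\min\Big\{\theta,\frac1{27\chi^2}\Big\},\qquad\Delta_0=\min\Big\{\frac{\varrho}{20L\chi},\frac{\theta}{32M\chi^2}\Big\}.\end{gathered}\tag{6}$$

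Note that $\chi\ge10W\ge10$. The analysis uses only the following property of the estimate:

$$\|\nu_k-\nabla f(x_k)\|\le L\Delta_k.\tag{7}$$

We obtain it from the SVRG estimator [18],

$$\nu_k=\nabla f(\tilde x)+\frac1b\sum_{l=1}^b\big(\nabla f_{i_l}(x_k)-\nabla f_{i_l}(\tilde x)\big),\qquad b=\lceil900\chi^2p\rceil.\tag{8}$$

The indices $i_l$ are independent and uniform. The snapshot $\tilde x$ is set to $x_k$ at stage $0$ and then every $\lfloor1/(2\gamma)\rfloor$ stages.

## III. Many problems satisfy the valley condition

Throughout this section Assumptions 2.1–2.3 hold, and **each $h_j$ is polyhedral or takes a negative value somewhere**.

Then the subgradients of $h_j$ are bounded away from zero on bounded subsets of $\{h_j>0\}$. In the polyhedral case, only finitely many subdifferentials occur and none contains zero. If instead $h_j(\hat x)<0$, then $\|a\|\,\|v-\hat x\|\ge-h_j(\hat x)$. Below, $C$ denotes constants depending on the instance.

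### A. Piecewise smooth constraints

**Proposition 3.1:** Let $\mathcal Y$ be a polyhedron, and let each $h_j$ be a maximum of finitely many functions with locally Lipschitz gradients. Then Assumption 2.4 holds.

*Proof:* Let $\mathcal G$ consist of the gradients at $0$ of the pieces vanishing at $0$, and of the unit normals of the inequalities of $\mathcal Y$ active at $0$. By convexity, the polyhedral cone
$$\mathcal T=\{u:\langle\bar a,u\rangle\le0\ \ \forall\bar a\in\mathcal G\}$$
contains $\mathcal X$.A small $u\in\mathcal T$ lies in $\mathcal Y$ and satisfies $h_j(u)\le C\|u\|^2$. Assumption 2.3 then gives $\operatorname{dist}(u,\mathcal X)\le C\|u\|^2$. Thus $\mathcal T=\operatorname{cl}(\mathbb R_+\mathcal X)$, and (3) holds. Since $\mathcal K=\mathcal T\cap\{\langle g,\cdot\rangle\le0\}$, Hoffman's bound [19] gives (2).

Take $w$ in the relative interior of $\mathcal K$. Each $\bar a\in\mathcal G$ has $P\bar a=0$ or $\langle\bar a,w\rangle<0$. Scale $w$ so that $-\langle\bar a,w\rangle\ge\max\{1,B_h\}$ in the second case.

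Let $v$ be small with $h_j(v)>0$, and let $a$ be the gradient at $v$ of an active piece. This piece vanishes at $0$, where its gradient $\bar a\in\mathcal G$ satisfies $\|a-\bar a\|\le C\|v\|$.

- If $P\bar a=0$, then $\|Pa\|\le C\|v\|$. Monotonicity of $\partial h_j$ gives $\langle a-\bar a,v\rangle\ge0$, so $\langle Pa,v\rangle\ge-C\|v\|\|Qv\|$.
- If $P\bar a\ne0$, then $\|Pa\|\le B_h$ and $\langle Pa,v\rangle\ge-B_h\|Qv\|$, while $-\langle a,w\rangle\ge B_h-C\|v\|$.

In both cases $a$ satisfies the two inequalities of (4) with $\delta=C\|v\|-\langle a,w\rangle$. These inequalities are preserved by convex combinations, so they hold on $\partial h_j(v)$. Dividing by $\|a\|$ proves (4) for these cuts.

A normal to $\mathcal Y$ at a small $v$ is a nonnegative combination of unit vectors $\bar a\in\mathcal G$ with $\langle\bar a,v\rangle=0$. Each of them satisfies the inequalities with $\delta=-\langle\bar a,w\rangle$, so the normal satisfies (4) too. ■

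### B. Generic semialgebraic problems

**Lemma 3.2:** Let $h$ be convex, with $\|Pa\|\le C\|v\|$ for all $a\in\partial h(v)$ and all $v$ in a ball centered at $0$. Then $\langle Pa,v\rangle\ge-C\|v\|\|Qv\|$ for the same $v$ and $a$.

*Proof:* For $a'\in\partial h(Qv)$, monotonicity gives $\langle a,Pv\rangle\ge\langle a',Pv\rangle\ge-C\|Qv\|\|v\|$. ■

**Proposition 3.3:** Let $\mathcal Y$ and the $h_j$ be semialgebraic. For Lebesgue almost every $q\in\mathbb R^n$, the problem with objective $f-\langle q,\cdot\rangle$ satisfies Assumption 2.4 with $w=0$.

*Proof:* Put $h_0=\operatorname{dist}(\cdot,\mathcal Y)$. Its subdifferentials contain the unit normals to $\mathcal Y$.

We use [16, Theorem 1]. For a locally Lipschitz semialgebraic $h$, it provides a finite partition of $\mathbb R^n$ into semialgebraic $C^2$ manifolds, on each of which $h$ is $C^2$. For each such manifold $S$ and each $y\in S$,

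$$\|P_{T_yS}\,a-\nabla_Sh(y)\|\le C\|x-y\|\tag{9}$$

for all $x\notin S$ near $y$ and all $a\in\partial h(x)$. For convex $h$, (9) also holds for $x\in S$, because $P_{T_xS}\,a=\nabla_Sh(x)$.

Refine the partitions for $h_0,\dots,h_m$ into one partition by semialgebraic $C^2$ manifolds on which every $h_j$ has constant sign. For a piece $S\subseteq\mathcal X$ and $x\in S$, the normal cone $N_{\mathcal X}(x)$ lies in $(T_xS)^\perp$.

Consider the pairs $(x,\xi)$ with $x\in S$ and $\xi\in N_{\mathcal X}(x)$ such that $\xi$ is not interior to this cone relative to $(T_xS)^\perp$. They form a semialgebraic set whose fibers have dimension less than $n-\dim S$. The set therefore has dimension less than $n$, and its image under the Lipschitz map $(x,\xi)\mapsto\nabla f(x)+\xi$ is null.

Take $q$ outside these finitely many null sets. Translate the solution to $0$, and let $S$ be the piece containing it. Then $-g$ is interior to $N_{\mathcal X}(0)$ relative to $(T_0S)^\perp$. Hence $\langle g,y\rangle\ge\varrho\operatorname{dist}(y,T_0S)$ on $\mathcal X$ for some $\varrho>0$.

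Since $S\subseteq\mathcal X$ is $C^2$, we obtain $\mathcal K=T_0S$, (2) and (3). Every $h_j$ active at $0$ vanishes on $S$, so (9) gives $\|Pa\|\le C\|v\|$ for $a\in\partial h_j(v)$ and small $v$. Lemma 3.2 now gives (4). ■

## IV. Convergence analysis

We first bound the infeasibility after one step.

**Lemma 4.1:** Let $z\in\mathcal Y$, $d=\operatorname{dist}(z,\mathcal X)$ and $\|v-z\|\le t$. For a fresh random index $j$,

$$\operatorname{dist}(\mathcal F_j(v),\mathcal X)\le\xi d+4t,$$

where $\xi\in[1/2,1]$ and $\mathbb E_j\xi\le1-1/(2\kappa)$.

*Proof:* If $d=0$, take $\xi=1/2$. Otherwise put $X=(h_j(z))_+/B_h$ and $\xi=1-X^2/(2d^2)$. We have $0\le X\le d$ and $\mathbb EX^2\ge d^2/\kappa$.

The Polyak step has length at least $(X-t)_+$. The new squared distance is therefore at most

$$(d+t)^2-(X-t)_+^2\le d^2-X^2+4td+t^2\le(\xi d+4t)^2.\qquad■$$

Now fix a stage and drop the index $k$. Write its steps as

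$$z_0=x,\qquad v_i=z_i-\tau\nu+\theta(z_i-x),\qquad z_{i+1}=\mathcal F_{j_i}(v_i).$$

Call step $i$ *good* if (7) holds and $\operatorname{dist}(z_i,\mathcal X)\le(\Lambda-2)G\tau$. We will propagate the invariant

$$\operatorname{dist}(x,\mathcal K)\le\Delta/4,\qquad\|Px-3\Delta w\|\le3\chi\Delta.\tag{10}$$

It implies $\|x\|\le3.4\chi\Delta$. A step is taken only when $\|z_i-x\|<\Delta$, and then $\|z_i\|\le4\chi\Delta$.

Under (7) and (10), we have $\|\nu-g\|\le5L\chi\Delta\le\varrho/4$. Since $\theta\Delta/\tau=\varrho/4$, it follows that

$$v_i=z_i-\tau\tilde\nu_i,\qquad\|\tilde\nu_i-g\|\le\varrho/2,\qquad\|v_i-z_i\|\le\tfrac32G\tau.\tag{11}$$

At a good step, therefore,

$$\operatorname{dist}(v_i,\mathcal X)\le\operatorname{dist}(z_i,\mathcal X)+\tfrac32G\tau\le R:=\Lambda G\tau=\frac{\varrho\Delta}{64G}\le\frac\Delta{64}.\tag{12}$$

The next lemma shows that the iterates stay in the valley.

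**Lemma 4.2:** If (10) holds and steps $0,\dots,i$ are good, then $\operatorname{dist}(z_{i+1},\mathcal K)\le(1-\gamma)\Delta/4$.

*Proof:* Put $s=\Delta/4$, $u=\Pi_{\mathcal K}(z_i)$, $\varphi=\|z_i-u\|$ and $d=\operatorname{dist}(z_i,\mathcal X)$. By induction, $\varphi\le s$.

Applying (2) at $\Pi_{\mathcal X}(z_i)$ gives $\langle g,z_i-u\rangle=\langle g,z_i\rangle\ge\varrho\varphi-2Gd$. By (11) and (12),

$$\begin{aligned}\|v_i-u\|^2&\le\varphi^2-\tau\varrho\varphi+4\tau Gd+\tfrac94\tau^2G^2\\&\le\varphi^2-\tau\varrho\varphi+4\tau GR\\&=\varphi^2-16\theta s\varphi+4\theta s^2.\end{aligned}$$

The last expression is convex in $\varphi$, and its maximum on $[0,s]$ is $(1-12\theta)s^2$. Thus $\|v_i-u\|\le(1-6\theta)s$.

Since $\|u\|\le\|z_i\|$, conditions (3) and (6) give $\operatorname{dist}(u,\mathcal X)\le16M\chi^2\Delta^2\le2\theta s$. The feasibility step does not increase the distance to $\Pi_{\mathcal X}(u)$, so

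$$\|z_{i+1}-u\|\le\|v_i-u\|+2\operatorname{dist}(u,\mathcal X)\le(1-2\theta)s\le(1-\gamma)s.\qquad■$$

The main lemma shows that a whole stage acts like one long projected gradient step.

**Lemma 4.3:** If (10) holds and all steps of the stage are good, then (10) holds at the next stage.

*Proof:* Let $x^+$ be the last point of the stage. By (5), (11), (12) and Lemma 4.2, every point $v$ among the $z_i$ and $v_i$ satisfies

$$\|v-x\|\le\tfrac54\Delta,\qquad\|Qv\|\le\tfrac12\Delta.\tag{13}$$

Moreover $\|Qx\|,\|Qx^+\|\le\Delta/4$.

By (5),
$$z_{i+1}-x=(1+\theta)(z_i-x)-\tau\nu-t_{i1}e_{i1}-t_{i2}e_{i2},\qquad t_{i1}+t_{i2}\le2\Lambda G\tau.$$
Unrolling this recursion, with $\alpha$ at its final value, gives

$$x^+-x=-\alpha\nu-\sum_l\lambda_le_l,\qquad\lambda_l\ge0,\quad\sum_l\lambda_l\le2\Lambda G\alpha.\tag{14}$$

The sum runs over the cuts used in the stage.

Put $y=Px^+-3\Delta w\in U$ and $r=\|x^+\|$. We claim that

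$$\|y\|^2\le\big(9\chi^2-\tfrac34\big)\Delta^2.\tag{15}$$

If $r<2\chi\Delta$, this follows from $\|y\|\le r+3W\Delta\le2.3\chi\Delta$. So assume $r\ge2\chi\Delta$.

For each cut $(v,e)$ in (14), conditions (4) and (13) give

$$\begin{aligned}\langle e,y\rangle&=\langle Pe,v\rangle+\langle Pe,x^+-v\rangle-3\Delta\langle e,w\rangle\\&\ge-3\Delta\big(\delta+\langle e,w\rangle\big)=-3\Delta M\|v\|\ge-6M\Delta r.\end{aligned}$$

For the gradient term, note that $\langle g,y\rangle=0$, $\|y-x^+\|\le4W\Delta\le r$ and $\|\nu-\nabla f(x^+)\|\le3L\Delta$. Strong convexity then yields

$$\langle\nu,y\rangle\ge\langle\nabla f(x^+)-g,y\rangle-6L\Delta r\ge\mu r^2-10WL\Delta r.$$

Substituting both estimates in (14), we obtain

$$\langle x^+-x,y\rangle\le-\alpha\mu r(r-\chi\Delta)\le-\alpha\mu r^2/2.$$

Consequently,

$$\begin{aligned}\|y\|^2&=\|Px-3\Delta w\|^2-\|P(x^+-x)\|^2+2\langle x^+-x,y\rangle\\&\le9\chi^2\Delta^2-\|P(x^+-x)\|^2-\alpha\mu r^2.\end{aligned}$$

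If the stage ended with $\|x^+-x\|\ge\Delta$, then $\|P(x^+-x)\|^2\ge\frac34\Delta^2$. If it ended with $\alpha\ge1/\mu$, then $\alpha\mu r^2\ge\Delta^2$. This proves (15).

Finally, let $\Delta^+=(1-\gamma)\Delta$. Since $3\gamma(\chi+W)\le1/(8\chi)$,

$$\|Px^+-3\Delta^+w\|\le\Big(3\chi-\frac1{8\chi}+3\gamma W\Big)\Delta\le3\chi\Delta^+.$$

Lemma 4.2 gives the other half of (10). ■

**Theorem 4.4:** Let Assumptions 2.1–2.4 hold. Run E-SGP with (6) and (8) from $x_0\in\mathcal Y$ with $\|x_0-x^*\|\le G\tau_0$. Stop at the first $K$ with $4\chi\Delta_K\le\epsilon$, and put

$$\ell=\log\Big(\mathrm e+\frac{\chi\varrho}{\mu\epsilon}\Big),\qquad S=\frac{6\ell^2}{\gamma\theta}.$$

1. The run uses at most $S$ constraint samples and $(7N+4b/\gamma)\ell$ component gradients.
2. With probability at least $1-2S\mathrm e^{-p}$,
$$\|x_k-x^*\|\le4\chi\Delta_0(1-\gamma)^k\qquad\text{for all }k\le K.$$
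In particular, $\|x_K-x^*\|\le\epsilon$.
3. If $m=1$ and exact gradients are used, the bound in part 2 holds surely with $p=1$.

*Proof:* We have $K\le2\ell/\gamma$. After $i$ steps of stage $k$,
$$\alpha=(4\Delta_k/\varrho)\big((1+\theta)^i-1\big).$$
Since $\Delta_k>\epsilon/(4\chi)$ for $k<K$, a stage has at most $3\ell/\theta$ steps. There are at most $1+3\gamma K\le7\ell$ snapshots. This proves part 1.

The initial point satisfies (10). By Lemma 4.3, it suffices to bound the probability that some step is not good.

Suppose all steps before stage $k$ are good. Then $\|x_k-\tilde x\|\le12\chi\Delta_k$, so the summands in (8) have norm at most $Z=12L\chi\Delta_k$. By McDiarmid's inequality, with conditional probability at least $1-\mathrm e^{-p}$,

$$\|\nu_k-\nabla f(x_k)\|\le Z(1+\sqrt{2p})/\sqrt b\le L\Delta_k.$$

Next, number all steps consecutively. Let $D_l=\operatorname{dist}(z,\mathcal X)/(G\tau)$ at the start of step $l$. Set $D_l=0$ if the run has ended or an earlier step was not good. Lemma 4.1 and (11) give

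$$D_{l+1}\le\frac{\xi_lD_l+6}{1-\gamma},\qquad\mathbb E[\xi_l^p\mid\text{past}]\le1-\frac1{2\kappa}.$$

Taking $L^p$ norms,

$$\|D_{l+1}\|_p\le\frac{\big(1-\frac1{2\kappa p}\big)\|D_l\|_p+6}{1-\gamma}.$$

Since $D_0\le1$ and $\gamma\le1/(4\kappa p)$, induction gives $\|D_l\|_p\le24\kappa p$. As $\Lambda-2\ge24\mathrm e\kappa p$, Markov's inequality gives $\mathbb P(D_l>\Lambda-2)\le\mathrm e^{-p}$. A union bound over steps and stages proves part 2.

If $m=1$, then $\xi_l\le1-1/(2\kappa)$ surely, so $D_l\le24\kappa$ for all $l$. This proves part 3. ■

The initial point is supplied by plain U-SGP.

**Corollary 4.5:** Under Assumptions 2.1–2.4, from any point of $\mathcal Y$, one can find $x$ with $\|x-x^*\|\le\epsilon$ with probability at least $0.9$, using $O(n)$ memory,

$$O\big(\log^2(1/\epsilon)\,(\log\log(1/\epsilon))^3\big)$$

constraint samples, and $O\big((N+(\log\log(1/\epsilon))^5)\log(1/\epsilon)\big)$ component gradients. For $m=1$, a deterministic run needs $O(\log^2(1/\epsilon))$ constraint queries.

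*Proof:* First iterate $y_{k+1}=\mathcal F_j(y_k-\alpha\nabla f_i(y_k))$ with independent uniform $i,j$ and a constant $\alpha\le\mu/(130\kappa L^2)$. Put

$$E_k=\mathbb E\|y_k\|^2,\qquad I_k=\mathbb E\operatorname{dist}^2(y_k,\mathcal X),\qquad\sigma^2=\frac1N\sum_i\|\nabla f_i(0)\|^2.$$

The stochastic gradient has second moment at most $V_k=2L^2E_k+2\sigma^2$. Using $\langle g,y\rangle\ge-\sigma\operatorname{dist}(y,\mathcal X)$, Lemma 4.1 and Young's inequality, we get

$$\begin{aligned}E_{k+1}&\le(1-2\mu\alpha)E_k+\frac{I_k}{8\kappa}+8\kappa\alpha^2\sigma^2+\alpha^2V_k,\\ I_{k+1}&\le\Big(1-\frac1{4\kappa}\Big)I_k+64\kappa\alpha^2V_k.\end{aligned}$$

Adding these and iterating gives
$$E_k\le2(1-\mu\alpha)^kE_0+138\kappa\sigma^2\alpha/\mu.$$
By Markov's inequality, a small enough $\alpha$ yields $\|y_k\|\le G\tau_0$ with probability $0.95$, after a number of iterations polynomial in $p$.

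Now apply Theorem 4.4 with $p=O(\log\log(1/\epsilon))$ chosen so that $2S\mathrm e^{-p}\le0.05$. By (6), $1/(\gamma\theta)=O(p^3)$ and $b/\gamma=O(p^5)$. For $m=1$, use $p=1$ and exact gradients in both phases. ■

The hidden constants are polynomial in $L$, $1/\mu$, $G$, $1/\varrho$, $M$, $W$, $\kappa$, $\sigma$ and the initial distance. They depend on $n$ and $m$ only through these quantities. Any common upper bound on these quantities suffices to set the parameters. If none is known, the guess $\log\log(1/\epsilon)$ is valid for all small $\epsilon$ and costs only further powers of $\log\log(1/\epsilon)$.

## V. A matching lower bound

We now show that the second logarithm is necessary. A constraint query returns the value and one subgradient at a chosen point. The construction uses a tridiagonal chain as in [9] and a random rotation as in [20]. Its new feature is that each small coordinate of $x^*$ is revealed only in combination with a much larger direction across the valley. Separating the two costs a logarithmic number of queries.

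**Theorem 5.1:** For every $K\ge1$ there is a dimension $n$ with the following property. Let $\mathcal Y=\mathbb R^n$ and $f(x)=\zeta+\frac12\|x\|^2$, where $\zeta$ is the first coordinate of $x$. For every randomized method making at most $K$ constraint queries, there is one convex constraint $h$ such that:

- Assumptions 2.1–2.4 hold with $\mu=L=1$, $B_h=5$, $c=2$, $G=2$, $\varrho=\frac12$, $M=50$ and $w=0$, and $\|x^*\|\le1$;
- with probability at least $0.9$, the output satisfies $\|\hat x-x^*\|\ge\frac12\,256^{-\sqrt K-2}$.

*Proof:* In this proof $x^*\ne0$, and we write $y=x-x^*$.

*Step 1: building blocks.* Let $T=\lceil\sqrt K\rceil+1$, and increase $K$ to $T(T-1)$. Write $x=(\zeta,u,v,x')$, where $u\in\mathbb R^T$ and $v=(v^1,\dots,v^K)$ with $v^l\in\mathbb R^{T+1}$. Let $n_0$ be the dimension of $(\zeta,u,v)$. We assign *level* $t$ to $u_t$, and level $t(l)=\lceil l/T\rceil$ to the block $v^l$. Put

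$$\eta=16^{-T},\qquad\rho_t=4^{-3T-t}\ \ (t\le T),\qquad x^*=(0,\rho,0,0),\qquad g=(1,\rho,0,0).$$

Then $\rho_T=\eta^2=256^{-T}$ and $g=\nabla f(x^*)$.

Let $A$ be the tridiagonal matrix of order $T+1$ with diagonal entries $5$ and off-diagonal entries $-2$, so $I\preceq A\preceq9I$. Define

$$\psi_l(v)=\Big(\sum_{j<l}\langle Av^j,v^j\rangle\Big)^{1/2},\qquad\psi=\psi_{K+1},$$

$$\phi_t(x)=\tfrac12\rho_t^2-\rho_tu_t+2\rho_{t+1}u_{t+1}+\rho_t\psi(v),\qquad\Phi_t=\sum_{s=t}^T\phi_s,$$

omitting the term in $u_{T+1}$. The convex functions

$$F_l(x)=-\langle g,y\rangle+\psi_l(v)+\eta v^l_1+\Phi_{t(l)}(x)\quad(l\le K),\qquad F_\infty(x)=-\langle g,y\rangle+\psi(v)$$

are $4.1$-Lipschitz, affine in $(\zeta,u)$ and independent of $x'$. The slope of $F_l$ in $u_s$ is $-\rho_s$ for $s<t(l)$, $-2\rho_s$ for $s=t(l)$, and $0$ for $s>t(l)$.

*Step 2: a chain of subspaces.* For $0\le i\le K$, write $i=(t-1)T+k$ with $0\le k<T$. Let $e^l_j$ denote the coordinate vectors of block $l$. Let $H_i$ be spanned by:

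- the $\zeta$-axis and all coordinates of level less than $t$;
- for each block $l\le i$ of level $t$, the vectors $b_l=\eta e^l_1-2\rho_te_{u_t}$ and $Ae^l_1,\dots,Ae^l_k$.

These subspaces increase with $i$, and $u_T=0$ on $H_K$. Fix $i<K$ and $x\in H_i$. We make two claims.

**(a)** Each $F_l$ with $l\le i+1$ has a subgradient at $x$ in $H_{i+1}$.

Indeed, $\psi$ and $\psi_l$ have subgradients whose blocks are multiples of the $Av^j$. The blocks of level $t$ are supported on their first $k+1$ coordinates, so these vectors lie in $H_{i+1}$. The remaining slope of $F_l$ is $\eta e^l_1-2\rho_{t(l)}e_{u_{t(l)}}$ plus terms in $\zeta$ and in lower levels.

**(b)** $F_l(x)\le F_{i+1}(x)$ for all $l>i$, including $l=\infty$.

To see this, note that $z=(2^j-2^{-j})_{j=1}^{T+1}$ is orthogonal to $Ae_1,\dots,Ae_T$ and satisfies $\|z\|/z_1\le2^{T+1}$. The coefficient of $b_l$ in $x$ therefore has absolute value at most $2^{T+1}\|v^l\|/\eta$. Since $\rho_t/\eta\le4^{-T-1}$,

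$$|u_t|\le2^{T+2}\sqrt T\,(\rho_t/\eta)\|v\|\le\|v\|\le\psi(v).$$

Also $u_s=0$ for $s>t$, so $\phi_s(x)>0$ for every $s\ge t$. For $l>i$ we have $\psi_l(v)=\psi(v)$ and $v^l=0$. This proves (b).

*Step 3: the constraint.* For $i<K$ and $l\le i+1$, let $F_l^i$ be the supremum of the affine minorants of $F_l$ with slope in $H_{i+1}$. It depends only on the projection of $x$ onto $H_{i+1}$. By (a), it equals $F_l$ on $H_i$. Its subgradients have norm at most $4.1$, and they have the same $(\zeta,u,x')$-components as those of $F_l$.

With $\omega=\rho_T^2/(8K)$, set

$$h(x)=\max\Big\{F_\infty(x),\ \max_{0\le i<K,\ l\le i+1}\big[F_l^i(x)+(K-i)\omega\|x\|\big]\Big\}.\tag{16}$$

All subgradients of $h$ have norm at most $5$ and $\zeta$-component at most $-0.99$. Moving along the $\zeta$-axis shows that $\operatorname{dist}(x,\mathcal X)\le(h(x))_+/0.99$.

For $t=t(l)$ we have

$$\Phi_t(x^*)\le-\tfrac38\rho_t^2,\qquad\|\nabla_u\Phi_t\|\le1.1\rho_t,\qquad\psi_l(v)+\eta v^l_1\le(1+\rho_t/2)\psi(v).$$

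The last bound follows from Cauchy–Schwarz and $\eta^2\le\rho_t$. Using also $\sum_{s\ge t}\rho_s\le\frac43\rho_t$, $\psi(v)\le3\|y\|$ and $\|x\|\le1+\|y\|$, we obtain

$$F_l^i(x)+(K-i)\omega\|x\|-F_\infty(x)\le7\rho_t\|y\|-\rho_t^2/4.\tag{17}$$

Thus $F_\infty\le h\le F_\infty+49\|y\|^2$, and $h=F_\infty$ near $x^*$. It follows that $x^*$ is the solution and
$$\mathcal K=U=\{y:\langle g,y\rangle=0,\ v=0\}.$$

We now check Assumption 2.4.

- Feasible points satisfy $\langle g,y\rangle\ge\|v\|$. Hence $\operatorname{dist}(y,\mathcal K)\le2\langle g,y\rangle$, which is (2).
- For $y\in\mathcal K$ we have $h(x)\le49\|y\|^2$, which gives (3).
- By (17), a term of level $t$ can be active in (16) only if $\rho_t\le28\|y\|$. Its subgradients satisfy $\|Pa\|\le1.1\rho_t+K\omega\le34\|y\|$. Those of $F_\infty$ satisfy $Pa=0$. Lemma 3.2 and $\|a\|\ge0.99$ give (4).

*Step 4: a random rotation.* Let $\Pi_i$ project onto the orthogonal complement of $H_i$ in $\mathbb R^{n_0}$. Suppose that

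$$\|\Pi_ix\|\le\omega\|x\|/10.\tag{18}$$

For $i<K$, claims (a) and (b) and the Lipschitz bounds give

$$\max_{l\in\{1,\dots,K,\infty\}}F_l(x)\le\max_{l\le i+1}F_l^i(x)+\omega\|x\|.$$

So the maximum in (16) is attained by a term with upper index at most $i$. Let the oracle return the subgradient of least norm of the first maximizing term, ordering the terms by $(i,l)$ with $F_\infty$ last.

Let $O$ be a uniformly random orthogonal map fixing the first coordinate vector, and give the method the constraint $h(O^\top\cdot)$. This changes neither $f$ nor the constants. Treat the output as query $K+1$.

Consider a truncated oracle that answers query $x_{i+1}$ using only the terms with upper index at most $i$. Against this oracle, $x_{i+1}$ depends only on the method's random seed and on the restriction of $O$ to $H_i$. Given these, the component of $O^\top x_{i+1}$ in $H_i^\perp$ is uniform on a sphere. The conditional expectation of $\|\Pi_iO^\top x_{i+1}\|^2$ is therefore at most
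$$\frac{n_0}{n-n_0}\|x_{i+1}\|^2.$$

For large $n$, Markov's inequality and a union bound show that, with probability at least $0.9$, the point $O^\top x_{i+1}$ satisfies (18) for every $0\le i\le K$. On this event the truncated and true oracles agree.

In particular, $x=O^\top\hat x$ satisfies $|u_T|\le\omega\|x\|/10$. If $\|x-x^*\|<\rho_T/2$, then $\|x\|\le1$ and $u_T>\rho_T/2>\omega/10$, a contradiction. The error is thus at least $\rho_T/2=\frac12256^{-T}$. Averaging over $O$ gives one fixed instance with the stated property. ■

## VI. Conclusions

Under the valley condition, one extrapolation term restores the logarithmic gradient complexity of variance reduction for problem (1), up to $\log\log$ factors. The dimension-free constraint complexity of this class is $\Theta(\log^2(1/\epsilon))$ for one constraint, so no dimension-free linear rate exists. With sampled constraints the same order holds up to a factor $(\log\log(1/\epsilon))^3$.

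We have not optimized the dependence on the condition numbers or tested the method numerically. It remains open whether the $\log\log$ factor is needed, and whether the result extends to degenerate constraints that are not piecewise smooth.
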